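# FULL-STEP SCALE INVARIANT RANK-ONE METHODS WHICH CONVERGE LOCALLY AT EVERY REGULAR ROOT

Claude

*Autonomous unpublished manuscript*

## SCOPE

Paloschi and Perkins [1988] gave rank-one Quasi-Newton methods which are unaffected by linear transformations of the equations and diagonal scalings of the variables. Their convergence theorem needs a good initial Jacobian approximation. Its application to their methods also needs a vector without zero components, such as the root or the first step.

We construct methods of the same form for which both restrictions disappear. One of them has iterates invariant under all affine changes of the variables.

## SUMMARY

Two rank-one secant methods are studied in exact arithmetic. They take the full Quasi-Newton step, evaluate the function once per iteration, and never reinitialise the Jacobian approximation. Both are invariant under translations and nonsingular linear transformations of the equations. The first is also invariant under diagonal scalings of the variables. The second, whose update vectors are specified only on the subspace explored so far, is invariant under all nonsingular linear changes of the variables.

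Suppose that the Jacobian is nonsingular at a root and satisfies a Lipschitz condition there. We prove that both methods converge locally from every nonsingular initial matrix. The radius is explicit. It depends on the quality of that matrix, but not on the dimension or on the components of any vector. Convergence is Q-superlinear, with R-order at least the positive root of $\tau^{n+1}=\tau^n+1$. The rate is asymptotic, and its constants may depend on the run.

## 1. INTRODUCTION

Let $x_*$ be a zero of $f:D\subset\mathbb R^n\to\mathbb R^n$, and let $F'$ be the Jacobian of $f$. Write $f_k=f(x_k)$ and $y_k=f_{k+1}-f_k$. A full-step rank-one Quasi-Newton method has the form

$$p_k=-B_k^{-1}f_k,\qquad x_{k+1}=x_k+p_k, \tag{1}$$

$$B_{k+1}=B_k+\frac{(y_k-B_kp_k)v_k^T}{v_k^Tp_k}=B_k+\frac{f_{k+1}v_k^T}{v_k^Tp_k}. \tag{2}$$

Once $x_0$ and $B_0$ are given, only the vectors $v_k$ remain to be chosen. For nonsingular $S_x,S_f$ consider the change of scale

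$$\underline x=S_xx+b,\qquad \underline f(\underline x)=S_ff(x),\qquad \underline B_0=S_fB_0S_x^{-1}. \tag{3}$$

A method is invariant under (3) if $\underline x_k=S_xx_k+b$ for all $k$. Newton's method has this property. The "good" method of Broyden [1965] allows any $S_f$ and his "bad" method allows any $S_x$, but neither allows both (see Deuflhard [2004]).

Paloschi and Perkins [1988] observed that the condition

$$\underline v_k=S_x^{-T}v_k \tag{4}$$

is sufficient for invariance. For diagonal $S_x$ they proposed, among others, the rules

$$\text{(a) }[v_k]_i=[p_k]_i/[x_k]_i^2,\qquad \text{(b) }[v_k]_i=[p_k]_i/[p_0]_i^2, \tag{5}$$

where a quotient with zero denominator is read as zero, and (a) requires $b=0$. Their convergence result covers (a) if $x_*$ has no zero component, and (b) if the components of $p_0$ are away from zero. Section 5 shows that, without such conditions, both rules can break down from arbitrarily good data.

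Convergence theories for least-change updates in varying norms (Dennis and Walker [1981], Martínez [1990]) also use a nondegenerate limiting norm and a good $B_0$. A poor $B_0$ can be handled with a line search, as in Li and Fukushima [2000], but this gives up (1).

Concerning the rate, Gay [1979] proved that Broyden's method has R-order at least $2^{1/(2n)}$. A larger number is the positive root $\tau_n$ of

$$\tau^{n+1}=\tau^n+1,$$

which satisfies $\tau_n-1\sim(\ln n)/n$. It is the classical order bound for the $(n+1)$-point secant method with uniformly independent steps (Ortega and Rheinboldt [1970]). Griewank, Schlenkrich and Walther [2006] obtained it without an independence assumption, for an update which uses derivatives.

Our main device is that a correction to $v_{k-1}$ can prescribe the length of the next *full* step, unless that step is parallel to $p_{k-1}$. When it is close enough to being parallel, the secant relation shows that it needs no control. A safeguard can therefore be placed inside (2), and the resulting region of convergence does not depend on the conditioning of the metric used by the update.

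Section 2 defines the methods and Section 3 proves convergence. Section 4 concerns implementation. Section 5 explains why two unusual features of the construction are needed.

## 2. SCALE INVARIANT QUASI-NEWTON METHODS

We denote the Euclidean norm by $|\cdot|$. All iterations stop if an exact zero is found.

### 2.1 The basic iteration

We first choose $v_k$ in (1)–(2) for a function $g$, with $B_0=I$. Here $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$.

Each step will be called *ordinary* or *short*, and will have an auxiliary vector $u_k$ with $u_k^Tp_k=1$. Step $0$ is ordinary, and $C_0=I$. Put $\beta_k=2^{-j}$, where $j$ is the number of ordinary steps among $0,\dots,k-1$. Thus $2^{-k}\le\beta_k\le 1/2$ for $k\ge1$.

For $k\ge1$, after evaluating $g_k$, form

$$C_k=B_{k-1}+g_ku_{k-1}^T,\qquad z_k=-B_{k-1}^{-1}g_k,\qquad \gamma_k=1-u_{k-1}^Tz_k. \tag{6}$$

Let $q_k$ be the component of $z_k$ orthogonal to $p_{k-1}$. If

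$$|q_k|+|C_kq_k|\le\beta_k|\gamma_k|, \tag{7}$$

then step $k$ is ordinary and $v_{k-1}=u_{k-1}$. Otherwise $q_k\ne0$, step $k$ is short, and we set

$$t_k=\frac{2^{-k}}{|z_k|},\qquad u_k=\frac{q_k}{t_k|q_k|^2},\qquad v_{k-1}=u_{k-1}-(1-t_k\gamma_k)u_k. \tag{8}$$

In both cases $B_k$, $p_k$ and $x_{k+1}$ are given by (2) and (1).

For an ordinary step, $u_k$ is defined after evaluating $g_{k+1}$. Put

$$\varepsilon_k=2^k(|g_k|+|g_{k+1}|),\qquad P_k=\frac{p_kp_k^T}{\varepsilon_k^2|p_k|^2},\qquad u_k=\frac{G_k^{-1}p_k}{p_k^TG_k^{-1}p_k}. \tag{9}$$

Here $G_k=G_{k-1}+P_{k-1}$ if steps $k-1$ and $k$ are both ordinary and $\varepsilon_k\le\varepsilon_{k-1}$. For every other index, $G_k=I$. Consequently, for ordinary $k$,

$$I\preceq G_k\preceq(1+k\varepsilon_k^{-2})I,\qquad G_{k+1}\preceq G_k+P_k, \tag{10}$$

while $G_k=G_{k+1}=I$ for short $k$.

The vector $u_k$ in (8) gives a projected update, as in Barnes [1965] and Gay and Schnabel [1978]. The one in (9) is of recursive least squares type, in the spirit of Thomas [1975].

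**Lemma 2.1:**

Suppose that $B_{k-1}$ is nonsingular and that $g_{k-1},g_k$ are nonzero and distinct. Then $v_{k-1}^Tp_{k-1}=1$, the matrix $B_k$ is nonsingular, and $p_k=t_kz_k$, where $t_k=1/\gamma_k$ for an ordinary step. In particular, a short step has length $2^{-k}$. Moreover $u_k^Tp_k=1$ and

$$C_kp_{k-1}=y_{k-1},\qquad C_kz_k=-\gamma_kg_k,\qquad C_{k+1}=C_k+(y_k-C_kp_k)u_k^T. \tag{11}$$

**Proof:**

Since $q_k\perp p_{k-1}$, we have $v_{k-1}^Tp_{k-1}=1$. Hence $B_k=B_{k-1}+g_kv_{k-1}^T$, and

$$\det B_k=(1-v_{k-1}^Tz_k)\det B_{k-1},\qquad B_kz_k=-(1-v_{k-1}^Tz_k)g_k.$$

For a short step $u_k^Tz_k=1/t_k$, so the factor in parentheses is $\gamma_k+(1-t_k\gamma_k)/t_k=1/t_k$.

For an ordinary step the factor is $\gamma_k$. If it vanished, (7) would give $q_k=0$, and (6) would give $z_k=p_{k-1}$. This means $g_k=g_{k-1}$, which is excluded.

The assertions about $B_k$, $p_k$ and $u_k$ follow. The first two identities in (11) come directly from (6). The third follows from $B_k=C_k-(1-t_k\gamma_k)g_ku_k^T$ and $C_kp_k=-t_k\gamma_kg_k$. ∎

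### 2.2 The choice of coordinates

We apply the basic iteration in a basis $w_1,\dots,w_n$ built during the run. An index $i$ is *active* once $w_i$ has been assigned, and $w_i$ is never changed afterwards. After each evaluation, starting with $k=0$, compute

$$h_k=\frac1{6n}B_0^{-1}f(x_k)$$

and use one of the following rules.

- **Method D.** For every inactive $i$ with $[h_k]_i\ne0$, assign $w_i=[h_k]_ie_i$.
- **Method A.** If $h_k$ is outside the span of the assigned vectors, take it as the next $w_i$.

Give the basic iteration, as $g_k$, the coordinates of $B_0^{-1}f(x_k)$ in the assigned vectors, with zeros in the inactive positions. Marking its quantities with hats, put $x_{k+1}=x_k+\sum_i[\hat p_k]_iw_i$.

This prescription uses only assigned vectors. Indeed, by induction in (6)–(9), every vector formed is supported on the active indices, and $\hat B_k,\hat C_k,\hat G_k$ differ from $I$ only in the active principal block.

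For the analysis, complete all the vectors ever assigned to a nonsingular matrix $Z=(w_1,\dots,w_n)$, taken diagonal for Method D. The run is then the basic iteration, started at $0$, for

$$g(\hat x)=Z^{-1}B_0^{-1}f(x_0+Z\hat x). \tag{12}$$

**Lemma 2.2:**

As long as they are defined, both methods satisfy (1)–(2), with

$$B_k=B_0Z\hat B_kZ^{-1},\qquad v_k=Z^{-T}\hat v_k.$$

Method A is invariant under every change (3). Method D is invariant, and satisfies (4), whenever $S_x$ is diagonal.

**Proof:**

The first assertion follows by substitution, using $p_k=Z\hat p_k$ and $f_k=B_0Zg_k$.

Suppose that the iterates of two problems related by (3) correspond up to index $k$. Then $\underline h_l=S_xh_l$ for $l\le k$. The same indices are therefore active, and $\underline w_i=S_xw_i$. For Method D this uses that $S_x$ is diagonal. The basic iteration receives identical data in both runs, so the next iterates correspond.

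In Method D, $[v_k]_i=[\hat v_k]_i/[w_i]_i$ for the indices active after the evaluation of $f_{k+1}$, and $[v_k]_i=0$ for the others. This gives (4). ∎

Thus Method D knows $v_k$ and $B_{k+1}$ completely at the time of the update. Method A knows their action on the span of the assigned vectors, which is all that (1) requires. The functional $v_k^T$ is extended by zero on basis vectors assigned later.

## 3. CONVERGENCE RESULTS

Let $f$ be differentiable on an open convex set $D$. We call a zero $x_*\in D$ *regular* if $F'(x_*)$ is nonsingular and, for some $\kappa$,

$$\|F'(x)-F'(x_*)\|\le\kappa\|x-x_*\|\qquad(x\in D). \tag{13}$$

For comparison we recall the earlier result, which rests on Broyden, Dennis and Moré [1973].

**Theorem 3.1:** (Paloschi and Perkins [1988], Theorem 3.2)

Let $x_*$ be regular and $v_k=V_kp_k$, where $\underline V_k=S_x^{-T}V_kS_x^{-1}$. Suppose that

$$\|V_k-V_*\|\le u\max\{\|x_k-x_*\|,\|x_{k+1}-x_*\|\}$$

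for a constant $u$ and a symmetric positive definite $V_*$. Then (1)–(2) converges superlinearly when $x_0$ and $B_0$ are close enough to $x_*$ and $F'(x_*)$.

In our result $\|\cdot\|$ may be any vector norm for Method A. For Method D it may be any monotone norm, for example any weighted $\ell_p$ norm. Matrix norms are induced. The methods do not know the norm or any of the constants below.

**Theorem 3.2:**

Let $x_*$ be regular. Choose $R>0$ such that $U=\{x:\|x-x_*\|\le R\}$ lies in $D$ and

$$\|F'(x_*)^{-1}F'(x)-I\|\le\tfrac19\qquad(x\in U). \tag{14}$$

Let $B_0$ be any nonsingular matrix, and put

$$M=\max\{\|B_0^{-1}F'(x_*)\|,\ \|F'(x_*)^{-1}B_0\|\}.$$

If

$$\|x_0-x_*\|\le\frac{R}{3M\exp(M^2)}, \tag{15}$$

then the following hold for Methods D and A.

1. The iteration is well defined, every $B_k$ is nonsingular, and every $x_k$ lies in $U$.
2. The iteration either stops at $x_*$ or converges to it Q-superlinearly. Only finitely many steps are short.
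3. If it does not stop, there is a constant $c>0$, depending on the run, such that $\|x_k-x_*\|\le\exp(-c\,\tau_n^k)$ for all large $k$.

By (13), a suitable $R$ always exists. Conditions (14) and (15) are unchanged by (3) when the norm is carried along with the variables.

We prove the theorem after three lemmas. Throughout the proof we use the variables of (12), drop the hats, and write $\|u\|$ for the original norm of $Zu$. Put $A=g'(x_*)$ and $d_k=x_k-x_*$. Then $\|A\|,\|A^{-1}\|\le M$ and $M\ge1$. By (14) and the mean value inequality,

$$\|A^{-1}(g(x)-g(x'))-(x-x')\|\le\tfrac19\|x-x'\|\qquad(x,x'\in U). \tag{16}$$

In particular, $g$ is injective on $U$.

The first lemma compares the two norms in one direction only. This is why the conditioning of $Z$ does not enter (15).

**Lemma 3.3:**

Under the hypotheses of Theorem 3.2, assertion 1 holds and $\|d_k\|\le2R\beta_k$.

**Proof:**

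Let $\alpha_k$ be the sum of the original norms of the vectors $w_i$ assigned up to and including evaluation $k$. A vector $u$ supported on their indices satisfies $\|u\|\le\alpha_k|u|$. Set $\alpha_{-1}=0$ and

$$K_k=3M\|d_0\|+5M\alpha_k.$$

We prove by induction, for $k\ge1$, that $x_k$ is defined and

$$\|d_k\|+2^{1-k}\alpha_{k-1}\le2\beta_kK_{k-1}. \tag{17}$$

For $k=1$ this follows from $\|d_1\|\le(1+\frac{10}9M)\|d_0\|\le3M\|d_0\|$.

Assume (17) up to $k$. Then $\|d_l\|\le K_{l-1}$ for $0\le l\le k$. If $K_{l-1}\le R$, then $x_l\in U$, and each vector assigned at evaluation $l$ has norm at most

$$\frac{\|g_l\|}{6n}\le\frac{10M}{54n}K_{l-1}.$$

For Method D we have used monotonicity of the norm. Each assignment therefore multiplies $K$ by at most $1+M^2/n$. There are at most $n$ assignments, so successively for $l=0,\dots,k$ we obtain

$$K_l\le3M\|d_0\|(1+M^2/n)^n\le R.$$

Thus $x_0,\dots,x_k\in U$. Unless the run stops, injectivity of $g$ allows us to apply Lemma 2.1, and step $k$ is defined.

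Since $10M\beta_k\ge2^{1-k}$, inequality (17) remains true with $\alpha_k,K_k$ in place of $\alpha_{k-1},K_{k-1}$.

If step $k$ is short, then $\|p_k\|\le2^{-k}\alpha_k$ and $\beta_{k+1}=\beta_k$. This gives (17) for $k+1$.

If it is ordinary, write $p_k=s+q$, where $s=\mu p_{k-1}$ and $q=q_k/\gamma_k$. By (11), $-g_k=\mu y_{k-1}+C_kq$. Hence

$$d_k+s=(d_k-A^{-1}g_k)+(s-\mu A^{-1}y_{k-1})-A^{-1}C_kq.$$

Using (16) and $\|s\|\le\|d_k\|+\|d_k+s\|$, we get

$$\|d_k+s\|\le\tfrac14\|d_k\|+\tfrac98M\alpha_k|C_kq|.$$

By (7), $|q|+|C_kq|\le\beta_k$. Therefore

$$\|d_{k+1}\|+2^{-k}\alpha_k\le\tfrac12\beta_kK_k+(\tfrac98M+1)\alpha_k\beta_k\le\beta_kK_k=2\beta_{k+1}K_k.$$

This completes the induction. ∎

From now on assume that the run is infinite. The letter $c$ denotes positive constants which may depend on the run, and on the matrix $J$ below, but not on $k$. Lemma 3.3, inequality (16) and equivalence of norms give

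$$|g_k|\le c\beta_k,\qquad |p_k|\le c|y_k|,\qquad c^{-1}|g_k|\le|d_k|\le c|g_k|. \tag{18}$$

Fix a nonsingular matrix $J$, to be specified later, and define

$$E_k=C_k-J,\qquad \eta_k=y_k-Jp_k,\qquad \Theta_k=\operatorname{tr}(E_kG_kE_k^T),$$

$$\omega_k=\frac{|\eta_k|}{|p_k|}+\frac{|\eta_{k-1}|}{|p_{k-1}|},\qquad
\xi_k=\begin{cases}|E_kp_k|/|p_k|,&k\text{ ordinary},\\ |E_kq_k|/|q_k|,&k\text{ short}.\end{cases}$$

By (11),

$$E_{k+1}=E_k+(\eta_k-E_kp_k)u_k^T,\qquad E_{k+1}p_k=\eta_k. \tag{19}$$

**Lemma 3.4:**

Suppose that $\omega_k\to0$. There is a constant $c_1>0$ such that every sufficiently late short step $k$ satisfies

$$\Theta_{k+1}\le\Theta_k-\tfrac12\xi_k^2+c\omega_k^2,\qquad \xi_{k-1}^2+\xi_k^2\ge c_1. \tag{20}$$

**Proof:**

Since (7) fails,

$$\beta_k|\gamma_k|<|q_k|+|C_kq_k|\le c(1+\xi_k)|q_k|. \tag{21}$$

Write $z_k=s+q_k$, with $s$ parallel to $p_{k-1}$. From (11), (18) and (21),

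$$|s|\le c|C_ks|\le c(|\gamma_k||g_k|+|C_kq_k|)\le c(1+\xi_k)|q_k|.$$

The matrices $E_{k+1}$ and $E_k$ agree on the orthogonal complement of $q_k$. Thus $E_{k+1}p_{k-1}=\eta_{k-1}$ as well as $E_{k+1}p_k=\eta_k$. Since $|s|\le|z_k|$, it follows that

$$|E_{k+1}q_k|\le\omega_k|z_k|\le c\omega_k(1+\xi_k)|q_k|.$$

As $G_k=G_{k+1}=I$, we conclude that

$$\Theta_{k+1}\le\Theta_k-\xi_k^2+c\omega_k^2(1+\xi_k)^2.$$

For large $k$ this gives the first inequality.

For the second, note that every step $l\ge1$ satisfies

$$|y_l-C_lp_l|=|\eta_l-E_lp_l|\le(\xi_l+\omega_l)|p_l|. \tag{22}$$

For a short step this follows by splitting $p_l$ along $q_l$ and $p_{l-1}$.

Now $C_lp_l$ is a multiple of $g_l$. By (18) and (22), the sine of the angle between the lines through $y_l$ and $g_l$ is at most $c(\xi_l+\omega_l)$. Take $l=k-1$. Since $g_k=g_{k-1}+y_{k-1}$ and $\beta_{k-1}\le2\beta_k$, we can write

$$g_k=\sigma y_{k-1}+r,\qquad |r|\le c(\xi_{k-1}+\omega_{k-1})\beta_k.$$

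Put $\tilde z=z_k+\gamma_k\sigma p_{k-1}$. Then $C_k\tilde z=-\gamma_kr$. The component of $\tilde z$ orthogonal to $p_{k-1}$ is $q_k$, so

$$|\tilde z|\ge|q_k|>0,\qquad |E_k\tilde z|\le(\xi_k+\omega_k)|\tilde z|.$$

Using $J\tilde z=C_k\tilde z-E_k\tilde z$ and (21), we obtain

$$|J^{-1}|^{-1}\le c(\xi_{k-1}+\omega_{k-1})(1+\xi_k)+\xi_k+\omega_k.$$

The left side is a positive constant and $\omega_k\to0$. Hence $\xi_{k-1}^2+\xi_k^2$ is bounded away from zero at all late short steps. ∎

**Lemma 3.5:**

Put $\zeta_k=(1+(k+1)\varepsilon_k^{-2})|\eta_k|^2/|p_k|^2$ for ordinary steps, and $\zeta_k=0$ for short steps. If $\omega_k\to0$ and $\sum\zeta_k<\infty$, then $\Theta_k$ is bounded, $\xi_k\to0$, and only finitely many steps are short.

**Proof:**

For an ordinary step let $\nu_k=p_k^TG_k^{-1}p_k$. Then $G_ku_k=p_k/\nu_k$ and $u_k^TG_ku_k=1/\nu_k$. Expanding (19) gives

$$\operatorname{tr}\big(E_{k+1}(G_k+P_k)E_{k+1}^T\big)=\Theta_k+\frac{|\eta_k|^2-|E_kp_k|^2}{\nu_k}+\frac{|\eta_k|^2}{\varepsilon_k^2|p_k|^2}.$$

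By (10), this implies $\Theta_{k+1}\le\Theta_k-\xi_k^2+\zeta_k$.

At late short steps, the term $c\omega_k^2$ in (20) is at most $c_1/8$. Thus all steps from some index $k_0$ on satisfy

$$\Theta_{k+1}\le\Theta_k-\tfrac12\xi_k^2+\tfrac18(\xi_{k-1}^2+\xi_k^2)+\zeta_k.$$

Summation yields

$$\Theta_{N+1}+\tfrac14\sum_{k=k_0}^N\xi_k^2\le\Theta_{k_0}+\tfrac18\xi_{k_0-1}^2+\sum_k\zeta_k.$$

So $\Theta_k$ is bounded and $\xi_k\to0$. The second inequality in (20) now excludes late short steps. ∎

**Proof of Theorem 3.2:**

Assertion 1 is Lemma 3.3. A run which stops does so at $x_*$, by injectivity. Consider an infinite run.

*Convergence.* Suppose that only finitely many steps are ordinary. Then $|p_k|=2^{-k}$ for large $k$, so $x_k$ tends to some $\bar x\in U$, with $|x_k-\bar x|\le2|p_k|$. Take $J=g'(\bar x)$, which is nonsingular by (14). Differentiability at $\bar x$ gives $\eta_k=o(|p_k|)$, and only finitely many $\zeta_k$ are nonzero. By Lemma 3.5 only finitely many steps are short, a contradiction.

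Hence $\beta_k\to0$, and $x_k\to x_*$ by Lemma 3.3.

*Superlinear convergence.* Now take $J=A$. By (13) and (18),

$$|\eta_k|\le c(|g_k|+|g_{k+1}|)|p_k|. \tag{23}$$

Thus $\omega_k\to0$, and $\zeta_k\le c(\beta_k^2+(k+1)4^{-k})$ for ordinary $k$. Each ordinary step halves $\beta_k$, so $\sum\zeta_k<\infty$ and Lemma 3.5 applies.

All late steps are ordinary. For them $C_kp_k=-g_k$, and (22) gives

$$|g_{k+1}|\le(\xi_k+\omega_k)|p_k|=o(|g_k|+|g_{k+1}|).$$

Therefore $|g_{k+1}|/|g_k|\to0$. With (18), this proves assertion 2.

*Order.* We use the telescoping of determinants familiar from least squares estimation (compare Lai and Wei [1982]).

Choose $i$ such that, for $l\ge i$, step $l$ is ordinary, $|g_{l+1}|\le|g_l|/4$ and $\varepsilon_l\le1$. For these indices $\varepsilon_l$ decreases, so $G_{l+1}=G_l+P_l$ and

$$\frac{\det G_{l+1}}{\det G_l}=1+\frac{\nu_l}{\varepsilon_l^2|p_l|^2}.$$

We have $|E_lp_l|^2\le\Theta_l\nu_l\le c\nu_l$. Also $|\eta_l|\le c\varepsilon_l|p_l|$ by (23), and $|p_l|\le c|g_l|$ by (18). Since $g_{l+1}=\eta_l-E_lp_l$,

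$$\frac{|g_{l+1}|}{|g_l|}\le c\,\varepsilon_l\left(\frac{\det G_{l+1}}{\det G_l}\right)^{1/2}. \tag{24}$$

Let $k\ge i+n$. By the Cauchy–Binet formula, $\det(I+\sum_{l=i}^kP_l)$ is the sum of the Gram determinants of all subfamilies of the vectors $p_l/(\varepsilon_l|p_l|)$, $i\le l\le k$. Only subfamilies with at most $n$ members contribute. Hadamard's inequality, the monotonicity of $\varepsilon_l\le1$, and $G_{k+1}\preceq c(I+\sum_{l=i}^kP_l)$ give

$$\det G_{k+1}\le c\,2^{k}\prod_{l=k-n+1}^k\varepsilon_l^{-2}.$$

Multiply (24) over $i\le l\le k$ and use $\varepsilon_{k+1}\le2^{k+2}|g_{k+1}|$. For some constant $a>0$ we obtain

$$\varepsilon_{k+1}\le\exp(ak)\prod_{l=i}^{k-n}\varepsilon_l. \tag{25}$$

Put $L_k=-\sum_{l=i}^k\ln\varepsilon_l$ and $T_k=L_k-2ak$. Since $\varepsilon_l\to0$, we have $T_k>0$ for large $k$. Inequality (25) says that $L_{k+1}\ge L_k+L_{k-n}-ak$. Hence, for large $k$,

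$$T_{k+1}-T_k-T_{k-n}\ge a(k-2n-2)\ge0.$$

Induction from $n+1$ consecutive positive values gives $T_k\ge c\,\tau_n^k$. Finally, by (25),

$$-\ln\varepsilon_{k+1}\ge T_{k-n}+a(k-2n)\ge c\,\tau_n^{k-n}$$

for large $k$. Since $\|d_k\|\le c\varepsilon_k$, assertion 3 follows. ∎

## 4. IMPLEMENTATION OF THE METHODS

The matrices $\hat B_k$ change by rank one, and the matrices $\hat G_k$ change by rank one or are reset to $I$. Their inverses can be maintained with the Sherman–Morrison formula. For Method A, coordinates are obtained from an updated factorization of the assigned vectors. After $B_0$ has been factorized, an iteration costs one function evaluation and $O(n^2)$ operations.

A simpler variant takes $G_k=I$ throughout. It satisfies (10), so assertions 1 and 2 of Theorem 3.2 hold for it with the same proof. If $p_0$ has no zero component, this variant of Method D is rule (5b) supplemented by the test (7) and the correction (8).

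All of this assumes exact arithmetic. A floating point code would need tolerances for the assignments in Section 2.2 and a lower limit on short steps. We have not analysed these changes and make no claim about numerical performance.

## 5. LIMITATIONS OF SIMPLER UPDATES

Unlike the rules (5), our $v_k$ depends on $f_{k+1}$. The next lemma shows why.

**Lemma 5.1:**

Let $f(x)=x-x_*$. In each of the following cases there are $x_0,B_0$ arbitrarily close to $x_*,I$ for which $f_1\ne0$ and $B_1$ is singular.

1. The rule is (5a), $n=2$ and $x_*=(0,1)^T$.
2. The root is arbitrary, $n\ge2$, and $v_0$ is a function of $x_0,B_0,f_0$ alone, with $v_0^Tp_0\ne0$, which satisfies (4) for all changes (3) with diagonal $S_x$. This includes (5b).

**Proof:**

Take $B_0^{-1}=I+\delta e_ie_j^T$, with $i\ne j$ and $\delta>0$ small. Then $f_1=\delta[p_0]_je_i$, and $B_1$ is singular exactly when $v_0^TB_0^{-1}p_0=0$.

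In case 1 let $(i,j)=(1,2)$ and $x_0-x_*=(-a\delta t,t)^T$, with $0<t<1/2$. Then

$$v_0^TB_0^{-1}p_0=\frac{(1-a)(2-a)}{a^2}+\frac{t^2}{(1+t)^2}.$$

This is positive at $a=1$ and negative at $a=3/2$, so it vanishes in between. Both $\delta$ and $t$ may be arbitrarily small.

In case 2, whenever $p_0$ has no zero component, a change (3) reduces the data to $x_0=0$, $B_0=I$, $p_0=(1,\dots,1)^T$. After normalisation, (4) therefore gives $[v_0]_l=\theta_l/[p_0]_l$, with constants satisfying $\sum_l\theta_l=1$. Choose $i$ with $\theta_i\ne0$. Then

$$v_0^TB_0^{-1}p_0=1+\delta\theta_i[p_0]_j/[p_0]_i.$$

This vanishes for suitable, arbitrarily small $p_0$, obtained by taking $x_0=x_*-B_0p_0$. ∎

Method A leaves part of each matrix unspecified until it is needed. Fully specified matrices could not transform like Jacobians under all changes (3).

**Lemma 5.2:**

Let $n\ge3$. No rule computing $B_1$ from $x_0,B_0,f_0,f_1$, with $B_1p_0=y_0$, satisfies $\underline B_1=S_fB_1S_x^{-1}$ for all changes (3).

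**Proof:**

Take $x_0=0$, $B_0=I$ and independent $f_0,f_1$. Let $h\ne0$ be orthogonal to both. The change $S_x=S_f=I+p_0h^T$, $b=0$, leaves the data fixed. Thus $B_1$ commutes with $p_0h^T$, which means $y_0h^T=p_0h^TB_1$. Then $y_0=f_1-f_0$ is parallel to $p_0=-f_0$, a contradiction. ∎

## 6. CONCLUSIONS

In exact arithmetic, a full-step rank-one secant method can be scale invariant and still converge locally at every regular root, from every nonsingular initial matrix. No condition on the components of the root or of the steps is needed, and the R-order is at least $\tau_n$. If the updates are specified only on the explored subspace, the iterates can have the full affine invariance of Newton's method.

The radius (15) is uniform over all problems with the same $R$ and $M$. We have not obtained similarly uniform bounds on the number of short steps or on the constant in the asymptotic rate.

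## REFERENCES

BARNES J.G.P. - "An algorithm for solving non-linear equations based on the secant method" - Computer J. 8 [1965], 66-72.

BROYDEN C.G. - "A class of methods for solving nonlinear simultaneous equations" - Math. Comp. 19 [1965], 577-593.

BROYDEN C.G., DENNIS J.E., MORÉ J.J. - "On the local and superlinear convergence of quasi-Newton methods" - J. Inst. Math. Appl. 12 [1973], 223-245.

DENNIS J.E., WALKER H.F. - "Convergence theorems for least-change secant update methods" - SIAM J. Numer. Anal. 18 [1981], 949-987.

DEUFLHARD P. - "Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms" - Springer [2004].

GAY D.M. - "Some convergence properties of Broyden's method" - SIAM J. Numer. Anal. 16 [1979], 623-630.

GAY D.M., SCHNABEL R.B. - "Solving systems of nonlinear equations by Broyden's method with projected updates" - Nonlinear Programming 3, Academic Press [1978], 245-281.

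GRIEWANK A., SCHLENKRICH S., WALTHER A. - "A quasi-Newton method with optimal r-order without independence assumption" - MATHEON preprint [2006].

LAI T.L., WEI C.Z. - "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems" - Ann. Statist. 10 [1982], 154-166.

LI D.H., FUKUSHIMA M. - "A derivative-free line search and global convergence of Broyden-like method for nonlinear equations" - Optim. Methods Softw. 13 [2000], 181-201.

MARTÍNEZ J.M. - "Local convergence theory of inexact Newton methods based on structured least change updates" - Math. Comp. 55 [1990], 143-167.

ORTEGA J.M., RHEINBOLDT W.C. - "Iterative Solution of Nonlinear Equations in Several Variables" - Academic Press [1970].

PALOSCHI J.R., PERKINS J.D. - "Scale invariant Quasi-Newton methods for the solution of nonlinear equations" - Informe Técnico Interno 16, INMABB, Bahía Blanca [1988].

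THOMAS S.W. - "Sequential estimation techniques for quasi-Newton algorithms" - Ph.D. thesis, Cornell University [1975].

## NOTATION USED

- $\underline x,\ \underline f,\ \underline B$: quantities after the change (3).
- $[x]_i$ and $e_i$: the $i$-th component of $x$ and the $i$-th unit vector.
- $|\cdot|$: the Euclidean norm and its induced matrix norm.
- $\|\cdot\|$: the norm in which (14) and (15) are assumed.
- $X\preceq Y$: the matrix $Y-X$ is positive semidefinite.
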